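# THE SAFEST BARRIER FOR A GIVEN COST: EXTREME VALUE DESIGN IN $C[0,1]$

Claude

*Autonomous unpublished manuscript*

A barrier fails when a continuous random process exceeds it somewhere. From $n$ independent paths we seek the barrier of a given cost that is least likely to fail, at failure probabilities that are polynomially small and beyond the range of the sample. We treat tails of Pareto or exponential type, with an unknown smooth index function and arbitrary tail dependence. Under a first-order scaling condition, the failure probability of the best smooth barrier can be matched up to a factor $1+o(1)$, although failure probabilities cannot be estimated consistently. Under a second-order condition of known order $\rho$, with convex cost and $\alpha$-smooth barriers and index on $[0,1]^d$, the minimax relative excess is $n^{-\kappa}$ up to logarithms, where $1/\kappa=1/\rho+\max\{1+d/(2\alpha),\,d/\alpha\}$. For $\alpha>d/2$ this is of smaller order than the minimax relative error for a single failure probability.

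*AMS subject classifications.* Primary 62G32; secondary 60G70, 62C20.
*Key words and phrases.* Extreme values, failure probability, dike design, minimax rate.

**1. Introduction.** De Haan and Lin (2003) proved consistency of estimators for the index function and the exponent measure of a continuous process. Their motive was coast protection, and their stated goal was the probability of failure. Later work gave limit laws for the marginal estimators [Einmahl and Lin (2006)] and for tail copulas [Einmahl and Segers (2021)], and a consistent estimator of a failure probability [de Haan and Ferreira (2006), Chapter 10].

In that work the dike is given. The decision behind it is which dike to build; Drees and de Haan (2015) name the search for the cheapest construction as a reason for estimating failure probabilities. The present paper determines how well this decision can be made from data, for tails of Pareto or exponential type. The main results are Theorems 2.1–2.3.

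The framework is as follows. Let $Y$ be a random element of $C(T)$, where $T$ is $[0,1]$ or another compact metric space. A barrier $f\in C(T)$ has failure probability

$$Q(f):=P\{Y(t)>f(t)\text{ for some }t\}.$$

Let $\mathcal D$ be the set of barriers that one can afford. The *regret* of $f$ is

$$R(f):=\frac{Q(f)}{\inf_{\mathcal D}Q}-1. \tag{1.1}$$

The case of interest is $\inf_{\mathcal D}Q\le 1/n$, where observed failure frequencies cannot identify a good barrier.

For high barriers we approximate $Q$ by

$$p(f):=E\,W_f,\qquad W_f:=\sup_t W(t)e^{-f(t)/\gamma(t)}, \tag{1.2}$$

with an unknown positive function $\gamma$ and an unknown nonnegative process $W$. If $Y$ is the logarithm of a max-stable process with Fréchet margins, then $Q=1-e^{-p}$, where $\gamma$ is the extreme value index and $W$ is a spectral process. If $Y$ is itself a water level with exponential tails, $\gamma$ is its scale function.

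The intuitive approach rests on the identity $p(f-J\gamma)=e^Jp(f)$. Lowering all barriers by $J\gamma$ preserves their ranking, and for suitable $J$ they can be compared on about $k$ observed failures. One would then replace $\gamma(t)$ by a pointwise estimator. There are two obstacles.

First, an error in the barrier can cost as much as its own size. Take two sites, $\gamma\equiv1$, and $W$ uniform on $(1,1)$, $(1,0)$, $(0,1)$. The barrier $(B+x,B-x)$ has

$$p=e^{-B}(e^{|x|}+e^x+e^{-x})/3,$$

so its relative excess is at least $|x|/3$. Pointwise errors of order $k^{-1/2}$ pass directly into the regret. Second, high storms may be narrower than moderate ones [see Campbell, Di Bernardino and Opitz (2026)]. The marginal index is then not the function $\gamma$ of (1.2), as Example 2 below shows.

We therefore estimate no margins. We look for a function $g$ such that adding $g$ to barriers preserves comparisons between them within the sample. For the optimal rate, this is demanded more precisely of barriers that are broken by nearly the same storms. The main step, Lemma 3.2, shows that any such $g$ preserves comparisons far outside the sample. It requires no differentiability of $p$, no unique optimum and no closeness of $g$ to $\gamma$.

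Dike design with a known distribution goes back to van Dantzig (1956); for several segments see Brekelmans, den Hertog, Roos and Eijgenraam (2012). In finite dimensions, Mainik and Rüschendorf (2010) estimate the portfolio of least extreme risk consistently. Blanchet, Jorritsma and Zwart (2024) and Deo and Murthy (2025) obtain scaling limits of programs with rare-event constraints, and the latter use them to extrapolate solutions. Jalalzai, Clémençon and Sabourin (2018) give bounds of order $k^{-1/2}$ for risk minimization in extreme regions. We know of no minimax result for barrier design, even for two sites.

Some ingredients are borrowed. That convexity yields fast rates is familiar from learning theory [Bartlett, Jordan and McAuliffe (2006)] and from unbalanced optimal transport [Vacher and Vialard (2023)]. The two entropy regimes are those of Birgé and Massart (1993). Our first estimator compares levels that differ by a power of $n$, as does de Valk (2016).

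**2. Result.** Let $Y_1,\dots,Y_n$ be independent copies of $Y$. Fix $K>1$, $\beta\ge0$ and a norm $\|\cdot\|\ge\|\cdot\|_\infty$ on a linear subspace of $C(T)$. We suppose that, for $0<x\le1$, its unit ball can be covered by

$$\exp\{Kx^{-\beta}\log(e/x)\} \tag{2.1}$$

sup-norm balls of radius $x$. For large $K$, the Hölder norm of order $\alpha>0$ on $[0,1]^d$ satisfies this with $\beta=d/\alpha$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. A finite-dimensional subspace has $\beta=0$. Put

$$\Gamma:=\{g:\ \|g\|\le K,\ g\ge1/K\}.$$

We always assume (A0), together with (A1) or (A2).

**(A0)** The process $W\ge0$ is upper semicontinuous, $\gamma\in\Gamma$ and $1/K\le p(0)\le K$.

**(A1)** There is a function $\Psi$, regularly varying at zero with index one, such that $Q(f)/\Psi(p(f))\to1$ as $p(f)\to0$. For every $C$ the convergence is uniform over $\|f\|\le C\log(1/p(f))$.

**(A2)** For a given $\rho>0$, whenever $f=f_1\wedge f_2$ and $p(f)\le1$,

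$$|Q(f)/p(f)-1|\le K\,(1\vee\|f_1\|\vee\|f_2\|)^K\,p(f)^\rho.$$

Condition (A2) is a functional version of that of Hall and Welsh (1984). In the max-stable case it holds with $\rho=1$. Nothing beyond (A0) is asked of the law of $W$.

EXAMPLE 1. Let $\xi>0$ satisfy the domain of attraction condition of de Haan and Lin (2003) with $\gamma\in\Gamma$, and put $Y=\log\xi$. Suppose the marginal tail quantile functions satisfy $U_t(s)\sim c(t)A(s)^{\gamma(t)}$ uniformly in $t$, with $c$ positive and continuous and $A$ regularly varying with index one.

Their Proposition 1.1(i) states that the rescaled laws of the standardized process $\zeta$ converge weakly, away from zero, to the exponent measure. The $x$-neighborhood of $\{\zeta\ge h\text{ somewhere}\}$ lies in $\{\zeta\ge h-x\text{ somewhere}\}$. By homogeneity, the convergence on these sets is therefore uniform over $h\ge1$. Thus $Q(f)\sim E\sup_tW_0(t)P\{Y(t)>f(t)\}$, where $W_0$ is a spectral process with mean one. So (A1) holds uniformly over all of $C(T)$, with $W=W_0c^{1/\gamma}$ and $\Psi(x)=1/A^{\leftarrow}(1/x)$.

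EXAMPLE 2. On $[0,1]$, with the Lipschitz norm, let $Y(t)=Z-e^Z|t-S|$. Here $Z$ is standard exponential and $S$ is independent and uniform. If $f$ is $M$-Lipschitz, $M\ge1$ and $\min f\ge\log M$, then $Q(f)=\int e^{-f}$. If instead $\min f<\log M$, then $\int e^{-f}\ge cM^{-2}$ for an absolute $c>0$. Hence (A2) holds for every $\rho$ and suitable $K$, with $\gamma\equiv1$ and $W=1_{\{S\}}$. But the marginal extreme value index of $e^Y$ is $1/2$.

Fix $\lambda\ge3$. We call a set $\mathcal D$ *admissible* if

$$\mathcal D\subset\{f:\|f\|\le\lambda\log n\}\qquad\text{and}\qquad\inf_{\mathcal D}Q\le1/n. \tag{2.2}$$

The factor $\log n$ allows for adding a multiple of $\gamma\log n$ to a fixed shape. Let $\mathcal B:=\{f:\|f\|\le C_0\log n\}$, where $C_0$ is a sufficiently large constant depending only on $K$ and $\lambda$.

Now we define two estimators. For the first, let $Q_n(f)$ be the fraction of the sample that exceeds $f$ somewhere, and put $\ell:=(\log n)/(4K^2)$. Choose $\hat g\in\Gamma$ minimizing

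$$S^{(1)}(g):=\sup\frac{Q_n(f+\ell g)\,Q_n(f')}{Q_n(f)\,Q_n(f'+\ell g)}. \tag{2.3}$$

The supremum is over those $f,f'\in\mathcal B$ at which $n^{1/4}Q_n\in[1/2,2]$, and an undefined value counts as $\infty$. Let $J\ge0$ be the least integer with $\min_{f\in\mathcal D}Q_n(f-J\ell\hat g)\ge n^{-1/2}$. Let $\hat f^{(1)}$ attain this minimum.

For the second estimator, put

$$\frac1\kappa:=\frac1\rho+\max\Bigl(1+\frac\beta2,\ \beta\Bigr),\qquad\varepsilon:=n^{-\kappa/2},\qquad u:=n^{-\kappa/\rho},\qquad k:=nu. \tag{2.4}$$

For a function $v$ on $C(T)$ write $\mu_nv:=k^{-1}\sum_{i=1}^nv(Y_i)$ and $\|v\|_n:=(\mu_nv^2)^{1/2}$. Define

$$a_{f,g}(y):=\Bigl(\max_t\frac{y(t)-f(t)}{g(t)}\Bigr)_+\wedge1,\qquad r_{f,g}:=a_{f,g}-e\,a_{f+g,g}.$$

Choose $\hat g\in\Gamma$ minimizing, to within $\varepsilon$,

$$S^{(2)}(g):=\sup\frac{|\mu_n(r_{f,g}-r_{f',g})|}{\varepsilon+\|r_{f,g}-r_{f',g}\|_n}. \tag{2.5}$$

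The supremum is over $f,f'\in\mathcal B$ with $\mu_na_{f,g}\le2$ and $\mu_na_{f',g}\le2$. Let $J\ge0$ be the least integer with $\inf_{f\in\mathcal D}\mu_na_{f-J\hat g,\hat g}\ge1$. Let $\hat f^{(2)}$ attain this infimum to within $\varepsilon^2$.

THEOREM 2.1. *Assume* (A0) *and* (A1). *For every sequence of admissible sets $\mathcal D_n$ we have $R(\hat f^{(1)})\xrightarrow{P}0$.*

THEOREM 2.2. *There is a constant $C=C(K,\lambda,\rho,\beta)$ with the following property. With probability tending to one, uniformly over the laws satisfying* (A0) *and* (A2),

$$R(\hat f^{(2)})\le n^{-\kappa}(\log n)^C \tag{2.6}$$

*simultaneously for all convex admissible sets $\mathcal D$.*

THEOREM 2.3. *Let $T=[0,1]^d$, with the Hölder norm of order $\alpha>0$ and $\beta=d/\alpha$. Impose either of the cost bounds*

$$\int f\,dt\le2\log n\qquad\text{or}\qquad\int e^f\,dt\le n^2,$$

*and let $\mathcal D_n$ consist of the barriers with $\|f\|\le\lambda\log n$ that obey it. If $K$ is large enough, there is $c>0$ such that the following holds for large $n$. For every estimator $\hat f\in C(T)$ obeying the cost bound, some law satisfying* (A0), (A2) *and* (2.2) *gives*

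$$P\{R(\hat f)\ge cn^{-\kappa}\}\ge c.$$

*The same holds with $\beta=0$ if $T$ is finite with at least two points, the norm is the sup-norm and $dt$ is uniform.*

For continuous $W$, the comparison need not be limited to smooth barriers.

COROLLARY 2.4. *Take the Hölder norm of order $\alpha\le1$ on $[0,1]^d$. Assume* (A0), *with $W$ continuous and $EW(t)\ge1/K$ for all $t$. Let $\mathcal C_n\subset C(T)$ be closed under lowering of barriers, with $n^{-\lambda_0}\le\inf_{\mathcal C_n}Q\le1/(2n)$ for a fixed $\lambda_0$. Compute the estimators with $\mathcal D=\mathcal C_n\cap\{\|f\|\le\lambda\log n\}$ and $\lambda$ large, but measure regret against $\mathcal C_n$.*

(i) *If* (A1) *holds uniformly over all of $C(T)$, then $R(\hat f^{(1)})\xrightarrow{P}0$.*

(ii) *Suppose $\mathcal C_n$ is convex and $|Q(f)/p(f)-1|\le Kp(f)^\rho$ for all $f\in C(T)$ with $p(f)\le1$. Suppose also that $W>0$ and $E(\|W\|_\infty e^{L})\le K$, where $L$ is the $\alpha$-Hölder constant of $\log W$. Then* (2.6) *holds with probability tending to one. For large $K$ the exponent $\kappa$ cannot be improved in general.*

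Part (ii) covers Brown–Resnick processes built from fractional Brownian fields with Hurst index above $\alpha$, with Fréchet margins whose parameters are $\alpha$-Hölder.

For comparison, we record how well the failure probability itself can be estimated.

PROPOSITION 2.5. *Suppose that $\|1\|=1$ and that $K$ is large enough.*

(i) *No estimator of $Q$ at the constant barrier $2\log n$ has relative error tending to zero in probability under every law satisfying* (A0) *and* (A1).

(ii) *Under* (A0) *and* (A2), *the minimax relative error at this barrier is at least of order $n^{-\rho/(1+2\rho)}$.*

(iii) *Let $1/\kappa_0:=1/\rho+\max(2,\beta)$. Under* (A0) *and* (A2) *there is an estimator $\hat Q$ such that, with probability tending to one, $|\hat Q(f)/Q(f)-1|\le n^{-\kappa_0}(\log n)^C$ for all $f$ with $\|f\|\le\lambda\log n$ and $Q(f)\le1/n$.*

REMARK 2.6. We have $\kappa>\rho/(1+2\rho)$ exactly when $\beta<2$. For $\rho=1$, the minimax relative error for a failure probability is at least of order $n^{-1/3}$. Up to logarithms, the minimax regret is $n^{-2/5}$ for Lipschitz barriers on $[0,1]$ and $n^{-1/2}$ for finitely many sites.

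REMARK 2.7. Short tails with an unknown endpoint are not covered. The second estimator uses $\rho$ and $\beta$. Both estimators are defined by global minimization, and we make no claim about their computational cost.

**3. Proof.** We write $x\lesssim y$ if $x\le y(\log n)^C$ for large $n$, with $C$ independent of the law of $Y$. The upper bounds are proved on events that do not depend on the choice of minimizers, so their measurability plays no role.

From (1.2),

$$W_{f+z\gamma}=e^{-z}W_f,\qquad W_{f\wedge f'}=W_f\vee W_{f'},\qquad W_{(f+f')/2}\le(W_fW_{f'})^{1/2}. \tag{3.1}$$

Every $g\in\Gamma$ satisfies $K^{-2}\gamma\le g\le K^2\gamma$. Hence, for $z\ge0$,

$$e^{-K^2z}W_f\le W_{f+zg}\le e^{-z/K^2}W_f,\qquad|\log p(f)|\le K\|f\|_\infty+\log K. \tag{3.2}$$

To *slide* a barrier means to add a real multiple of $\gamma$. By (3.2), a barrier of norm $O(\log n)$ can be slid to any value of $p$ in $[1/n,1]$, and its norm remains $O(\log n)$. Sliding is used only in the analysis.

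We begin with four lemmas. Fix $g\in\Gamma$, and let $U$ be uniform on $[0,1]$ and independent of $W$. Put

$$V_f:=W_{f+Ug},\qquad q(f):=EV_f,\qquad\pi(f):=\log q(f),\qquad\Delta(f):=\pi(f+g)-\pi(f),$$

$$h(f,f')^2:=E\Bigl(\sqrt{V_f/q(f)}-\sqrt{V_{f'}/q(f')}\Bigr)^2.$$

Then $h\le\sqrt2$ is a pseudometric and $-K^2\le\Delta\le-K^{-2}$. Neither $h$ nor $\Delta$ changes when an argument is slid.

LEMMA 3.1. *The functions $\pi$ and $\log p$ are convex, and*

$$h(f,f')^2\le\pi(f)+\pi(f')-2\pi\bigl(\tfrac12(f+f')\bigr). \tag{3.3}$$

*For almost every $z\in[0,1]$,*

$$\Delta(f-2g)\le\frac d{dz}\log p(f+zg)\le\Delta(f+g). \tag{3.4}$$

PROOF. By (3.1),

$$q\bigl(\tfrac12(f+f')\bigr)\le E(V_fV_{f'})^{1/2}=\{q(f)q(f')\}^{1/2}\bigl(1-\tfrac12h(f,f')^2\bigr).$$

Taking logarithms gives (3.3). Convexity of $\pi$ follows by continuity, and the same argument applies to $\log p$.

Let $\phi(z):=\log p(f+zg)$. Then $e^{\Delta(f+jg)}$ is a weighted average of $e^{\phi(z+1)-\phi(z)}$ over $z\in[j,j+1]$. Take $j=-2$ and $j=1$, and use the convexity of $\phi$. □

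The next lemma carries out the extrapolation. It is deterministic.

LEMMA 3.2. *Let $0<\delta\le1$, and let $J,N\ge1$ be integers with $2^N\ge1/\delta$. Suppose that*

$$|\Delta(f)-\Delta(f')|\le\delta\{\delta+h(f,f')+h(f+g,f'+g)\} \tag{3.5}$$

*for all $f,f'$ in $\mathcal F:=\{f_0+jg:\ f_0\in\mathcal D,\ j\in\mathbb Z,\ |j|\le J+N+5\}$. Then, for $f,f'\in\mathcal D$ and an absolute constant $C$,*

$$\Bigl|\log\frac{p(f)}{p(f')}-\pi(f-Jg)+\pi(f'-Jg)\Bigr|\le CJ\delta\,\{J\delta+h(f-Jg,f'-Jg)\}. \tag{3.6}$$

PROOF. Fix $f\in\mathcal D$. Write $f_z:=f+zg$, $\Delta_j:=\Delta(f_j)$ and $h_j:=h(f_j,f_{j+1})$. By (3.3) and convexity,

$$h_j^2\le\{\pi(f_{j+1})-\pi(f_{j+1/2})\}-\{\pi(f_{j+1/2})-\pi(f_j)\}\le\tfrac12(\Delta_{j+1}-\Delta_{j-1}).$$

Apply (3.5) to the pairs $(f_{j-1},f_j)$ and $(f_j,f_{j+1})$. With $H:=\max(h_{j-1},h_j,h_{j+1})$ we get

$$h_j\le(\delta^2+2\delta H)^{1/2}\le2\delta+\tfrac12H,\qquad|j|\le J+N+4.$$

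Iterate this $N$ times, use $h\le\sqrt2$, and then apply (3.5) once more. The result is

$$h_j\le6\delta\quad(|j|\le J+3),\qquad0\le\Delta_{j+1}-\Delta_j\le13\delta^2\quad(|j|\le J+2). \tag{3.7}$$

By (3.4) and (3.7), the derivative of $\log p(f_z)$ on $[0,1]$ is within $26\delta^2$ of $\Delta(f)$. Also $\pi(f)=\pi(f-Jg)+\sum_{j=1}^J\Delta(f-jg)$. Therefore

$$\Bigl|\log p(f)+\log\int_0^1e^{z\Delta(f)}dz-\pi(f-Jg)-\sum_{j=1}^J\Delta(f-jg)\Bigr|\le26\delta^2. \tag{3.8}$$

The same holds for $f'$. For $0\le j\le J$, relations (3.5) and (3.7) and the triangle inequality give

$$|\Delta(f-jg)-\Delta(f'-jg)|\le\delta\{\delta+2h(f-Jg,f'-Jg)+24(J+1)\delta\}.$$

The function $x\mapsto\log\int_0^1e^{zx}dz$ is 1-Lipschitz. Subtracting the two versions of (3.8) proves (3.6). □

For the next two lemmas assume (A0) and (A2). Put $\mu v:=u^{-1}Ev(Y)$ and $\|v\|_\mu:=(\mu v^2)^{1/2}$. By (2.4),

$$u^\rho=\varepsilon^2,\qquad k=\varepsilon^{-\max(2+\beta,\,2\beta)}. \tag{3.9}$$

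Fix any constant $A$. Call $f$ *moderate* if $\|f\|\le A\log n$ and $p(f)\le Au$.

LEMMA 3.3. *Uniformly over $g\in\Gamma$ and moderate $f,f'$,*

$$|\mu a_{f,g}-q(f)/u|\lesssim\varepsilon^2,\qquad\|a_{f,g}-a_{f',g}\|_\mu\lesssim\varepsilon+h(f,f')+|\pi(f)-\pi(f')|.$$

PROOF. For $0\le z<1$, we have $a_{f,g}(Y)>z$ exactly when $f+zg$ fails. Hence $Ea_{f,g}(Y)=\int_0^1Q(f+zg)\,dz$, and the first claim follows from (A2) and (3.9). In the same way,

$$E(a_{f,g}(Y)-a_{f',g}(Y))_+^2=2\iint_{0<z<z'<1}\bigl\{Q\bigl((f+z'g)\wedge(f'+zg)\bigr)-Q(f'+zg)\bigr\}\,dz'\,dz.$$

By (A2) and (3.1), the integrand equals $E(W_{f+z'g}-W_{f'+zg})_+$ up to an error $\lesssim u\varepsilon^2$.

Put $x:=W_{f+zg}$ and $y:=W_{f'+zg}$. The expression $(W_{f+z'g}-y)_+$ vanishes unless $x>y$. In that case (3.2) gives

$$\int_z^1(W_{f+z'g}-y)_+\,dz'\le(x-y)\min\{1,K^2\log(x/y)\}\le9K^2(\sqrt x-\sqrt y)^2.$$

For the last step, treat $x\le4y$ and $x>4y$ separately. Interchanging $f$ and $f'$ and adding, we get

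$$\|a_{f,g}-a_{f',g}\|_\mu^2\lesssim\varepsilon^2+u^{-1}E\bigl(\sqrt{V_f}-\sqrt{V_{f'}}\bigr)^2.$$

The square root of this expectation is at most $\sqrt{q(f)}\,h(f,f')+|\sqrt{q(f)}-\sqrt{q(f')}|$. Since $q(f),q(f')\le Au$, the second claim follows. □

LEMMA 3.4. *With probability tending to one, uniformly over the laws, the following holds. For all $g\in\Gamma$, all moderate $f,f'$, and $v$ equal to any of $a_{f,g}$, $a_{f,g}-a_{f',g}$ and $r_{f,g}-r_{f',g}$,*

$$|\mu_nv-\mu v|\lesssim\varepsilon(\varepsilon+\|v\|_\mu),\qquad\bigl|\|v\|_n-\|v\|_\mu\bigr|\lesssim\varepsilon.$$

PROOF. Enlarge $A$ so that $f+g$ and $f'+g$ are moderate too. Bernstein's inequality states that, for bounded $w$, with probability at least $1-2e^{-s}$,

$$|\mu_nw-\mu w|\le(2s/k)^{1/2}\|w\|_\mu+2(s/k)\sup|w|. \tag{3.10}$$

Let $I_f$ be the indicator that $f-K\gamma$ fails. Then $\mu I_f\lesssim1$ for moderate $f$. If $\|f-f'\|_\infty+\|g-g'\|_\infty\le x\le1$, then

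$$|a_{f,g}-a_{f',g'}|\le Kx\,I_{f'}. \tag{3.11}$$

Let $x$ run through $\varepsilon,\varepsilon/2,\dots$, stopping at the first value not above $\varepsilon^2$. At each scale take an $x$-net of the set of pairs $(f,g)$ with $f$ moderate and $g\in\Gamma$. By (2.1), the logarithm of its cardinality is $\lesssim x^{-\beta}$. So (3.10) may be applied, with $s\lesssim x^{-\beta}$, to all the functions below simultaneously.

By (3.9), for $\varepsilon^2\le x\le\varepsilon$,

$$x^{-\beta}\le k,\qquad x^{1-\beta/2}k^{-1/2}\le\varepsilon^2. \tag{3.12}$$

It suffices to check these at the two endpoints. The first gives $\mu_nI_f\lesssim1$ at every net point.

Approximate each pair by a net point at every scale. The difference $w$ between the functions $a$ at two successive approximations has $\sup|w|+\|w\|_\mu\lesssim x$, by (3.11). Hence $|\mu_nw-\mu w|\lesssim\varepsilon^2$, by (3.10) and (3.12). The remainder after the last scale obeys the same bound, by (3.11). There are $O(\log n)$ scales.

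Let $v^\circ$ be obtained from $v$ by replacing each pair with its approximation at scale $\varepsilon$. We have shown that

$$|(\mu_n-\mu)(v-v^\circ)|\lesssim\varepsilon^2,\qquad\|v-v^\circ\|_n+\|v-v^\circ\|_\mu\lesssim\varepsilon.$$

Each $v^\circ$ involves at most four net points, and $\varepsilon^{-\beta}/k\le\varepsilon^2$. So (3.10), applied to $v^\circ$ and to its square, bounds both deviations by $\lesssim\varepsilon(\varepsilon+\|v^\circ\|_\mu)$. The bound for the square gives $|\|v^\circ\|_n-\|v^\circ\|_\mu|\lesssim\varepsilon$. Both claims follow. □

PROOF OF THEOREM 2.2. We work on the event of Lemma 3.4, with $A$ large enough for the finitely many constants below. For fixed $C$, uniformly over $\|f\|\le C\log n$ and $g\in\Gamma$,

$$(\mu_na_{f,g})\wedge C=(q(f)/u)\wedge C+o(1). \tag{3.13}$$

If $q(f)\le(C+1)u$, this follows from Lemmas 3.3 and 3.4. Otherwise slide $f$ upward to that level and use monotonicity.

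We first bound the criterion. For $g=\gamma$ we have $q(f)=e\,q(f+\gamma)$. By (3.13), the barriers in (2.5) are moderate, so $|\mu r_{f,\gamma}|\lesssim\varepsilon^2$. Lemma 3.4 gives $S^{(2)}(\gamma)\lesssim\varepsilon$. Hence

$$S^{(2)}(\hat g)\lesssim\varepsilon. \tag{3.14}$$

From now on $g=\hat g$.

Next we locate the levels. Let $f\in\mathcal D$. If $p(f)\le3/n$, then $|Q(f)/p(f)-1|\lesssim n^{-\rho}\le\varepsilon^2$. Otherwise sliding gives $Q(f)\ge(3-o(1))/n$. Thus $\inf_{\mathcal D}p\le(1+o(1))/n$, and it suffices to prove

$$\log p(\hat f^{(2)})-\inf_{\mathcal D}\log p\lesssim\varepsilon^2. \tag{3.15}$$

Since $k\to\infty$, relations (3.2) and (3.13) show that $1\le J\le C_1\log n$, where $C_1$ depends only on $K$ and $\lambda$. By the minimality of $J$, they also show that $\inf_{\mathcal D}q(f-Jg)$ and $q(\hat f^{(2)}-Jg)$ lie between constant multiples of $u$.

Now we verify (3.5), with $N=\lceil\log_2n\rceil$. Take $f,f'\in\mathcal F$ and slide both so that $q(f)=q(f')=u$. This changes neither side of (3.5). We choose $C_0$ so that all barriers obtained in this way lie in $\mathcal B$. By (3.13) they enter the supremum in (2.5).

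Put $v:=r_{f,g}-r_{f',g}$. By (3.14) and Lemma 3.4, $|\mu v|\lesssim\varepsilon(\varepsilon+\|v\|_\mu)$. By Lemma 3.3,

$$\bigl|\mu v+e(e^{\Delta(f)}-e^{\Delta(f')})\bigr|\lesssim\varepsilon^2,$$

$$\|v\|_\mu\lesssim\varepsilon+h(f,f')+h(f+g,f'+g)+|\Delta(f)-\Delta(f')|.$$

Recall that $\Delta$ is bounded. The last term can be absorbed, because $\varepsilon$ times any power of $\log n$ tends to zero. So (3.5) holds for some $\delta$ with $\varepsilon\le\delta\lesssim\varepsilon$, and Lemma 3.2 applies.

Finally we use the convexity of $\mathcal D$. For $f\in\mathcal D$ put

$$D(f):=\pi(f-Jg)-\inf_{f'\in\mathcal D}\pi(f'-Jg).$$

Midpoints belong to $\mathcal D$, so (3.3) gives

$$h(f-Jg,f'-Jg)^2\le D(f)+D(f'). \tag{3.16}$$

Write $\hat f=\hat f^{(2)}$, and choose $f_0\in\mathcal D$ with $D(f_0)\le\varepsilon^2$. By definition, $\mu_n(a_{\hat f-Jg,g}-a_{f_0-Jg,g})\le\varepsilon^2$. Both lowered barriers have $q$ of order $u$. Lemmas 3.3 and 3.4 and (3.16) therefore give

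$$D(\hat f)\lesssim\varepsilon\{\varepsilon+D(\hat f)^{1/2}+D(\hat f)\}.$$

Hence $D(\hat f)\lesssim\varepsilon^2$. For any $f\in\mathcal D$, (3.6) and (3.16) now yield

$$\log\frac{p(\hat f)}{p(f)}\le D(\hat f)-D(f)+CJ\delta\{J\delta+D(\hat f)^{1/2}+D(f)^{1/2}\}.$$

The maximum of the right-hand side over $D(f)\ge0$ is $\lesssim\varepsilon^2$. This proves (3.15). The event used does not depend on $\mathcal D$. □

PROOF OF THEOREM 2.1. We use three standard consequences of regular variation, as $x,x'\to0$. First, $\Psi(x)=x^{1+o(1)}$. Second, $\Psi(x)/\Psi(x')\sim x/x'$ whenever either ratio stays in a compact subset of $(0,\infty)$. Third, $x\le(1+o(1))x'$ is equivalent to $\Psi(x)\le(1+o(1))\Psi(x')$.

For fixed $C$, with probability tending to one,

$$Q_n(f)=(1+o(1))\Psi(p(f))\quad\text{uniformly over }\|f\|\le C\log n,\ \ n^{-3/4}\le p(f)\le n^{-1/8}. \tag{3.17}$$

To see this, take a sup-norm net of mesh $x=1/\log n$ in this set. The logarithm of its cardinality is bounded by a power of $\log n$. Each $f$ lies between $f'-Kx\gamma$ and $f'+Kx\gamma$ for a net point $f'$. By (A1), the failure probabilities of these two barriers are asymptotic to $\Psi(p(f))$ and exceed $n^{-4/5}$. Bernstein's inequality and a union bound give (3.17).

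By sliding, $Q_n(f)\le n^{-3/4+o(1)}$ when $p(f)$ is below the range in (3.17), and $Q_n(f)\ge n^{-1/8-o(1)}$ when it is above. The same bounds hold for $Q$. In particular $\inf_{\mathcal D_n}p\le n^{-3/4}$.

Subtracting $\ell g$ multiplies $p$ by a factor between $n^{1/(4K^4)}$ and $n^{1/4}$. Hence $1\le J\le J_0(K,\lambda)$ and

$$n^{-1/2-o(1)}\le\inf_{\mathcal D_n}p(f-J\ell\hat g)\le n^{-1/4+o(1)}. \tag{3.18}$$

All barriers in (2.3) also lie in the range of (3.17). Since $p(f+\ell\gamma)/p(f)$ does not depend on $f$, we get $S^{(1)}(\gamma)\to1$, and so $S^{(1)}(\hat g)\to1$. Consequently there is a random number $c_n$ such that

$$p(f+\ell\hat g)/p(f)=c_n(1+o(1)) \tag{3.19}$$

uniformly over the barriers $f$ allowed in (2.3).

The ratio in (3.19) is unchanged by sliding. If $C_0$ is large enough, each barrier $f-j\ell\hat g$ with $f\in\mathcal D_n$ and $0\le j\le J_0$ can be slid into that set. So (3.19) holds for all of them, and

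$$p(f)=c_n^J\,p(f-J\ell\hat g)(1+o(1))\qquad\text{uniformly over }\mathcal D_n.$$

By (3.17) and (3.18), $\hat f^{(1)}$ minimizes $p(f-J\ell\hat g)$ up to a factor $1+o(1)$. It therefore does the same for $p(f)$, and by (A1) for $Q(f)$. □

PROOF OF THEOREM 2.3. Put $B:=2\log n$. Let $b=\eta=\varepsilon$ if $\beta\le2$, and $b=\varepsilon^2$, $\eta=1$ otherwise. By (3.9),

$$b\le\eta,\qquad\eta b=\varepsilon^2=u^\rho,\qquad k\eta^2=b^{-\beta}.$$

Fix a smooth 1-Lipschitz function $\psi$, supported inside the unit cube, with $|\psi|\le1/2$, $\int\psi=0$ and $c_0:=\int\psi^2>0$. Put $c_1:=c_0^2/16$. Let $N$ be the least integer with $m:=N^d\ge16c_1^{-2}b^{-\beta}$, so that $bN^\alpha=O(1)$.

Divide $T$ into $m$ equal cubes, and let $\psi_j$ be $\psi$ transported to the $j$th cube. For $\omega\in\{-1,1\}^m$ put

$$\phi_\omega:=\sum_j\omega_j\psi_j,\qquad\theta_s(t):=-b\min(1,N|t-s|).$$

Let $Y=Z+\theta_S$, with $Z$ standard exponential. Given $Z$, let $S$ have density $1+\eta\phi_\omega$ if $Z>\log(1/u)$, and density $1$ otherwise. Take $\gamma\equiv1$ and $W=\exp\theta_{S'}$, where $S'$ has density $1+\eta\phi_\omega$. Then (A0) holds.

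We check (A2). For $f\in C(T)$ put $f^\circ(s):=\min_t\{f(t)-\theta_s(t)\}$. Then $f^\circ\le f$, the oscillation of $f^\circ$ is at most $b$, and $f$ fails exactly when $Z>f^\circ(S)$. Thus $p(f)=\int(1+\eta\phi_\omega)e^{-f^\circ}$. If $p(f)\le1/e$, then

$$Q(f)-p(f)=-\eta\int\phi_\omega\,(e^{-f^\circ}-u)_+.$$

This vanishes unless $p(f)\ge u/e$. Since $\int\phi_\omega=0$, its absolute value is at most $e\eta b\,p(f)=eu^\rho p(f)$. The range $1/e<p(f)\le1$ is covered by taking $K$ large. So $|Q/p-1|\le Kp^\rho$ for all continuous barriers with $p\le1$.

Next we exhibit a good barrier. With $\tau:=c_0b/4$, put $f_\omega:=B+\tau\phi_\omega-\tau^2$. It obeys both cost bounds, has norm $B+O(1)$, and satisfies $f_\omega^\circ=f_\omega$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$Q(f_\omega)=p(f_\omega)\le e^{-B}\exp(-c_0\eta\tau+2\tau^2)\le e^{-B}(1-c_1\varepsilon^2). \tag{3.20}$$

In particular $\mathcal D_n$ is admissible.

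Now let $\hat f$ be any estimator. Either cost bound gives $\int\hat f^\circ\le B$. Raise $\hat f$ by a constant until equality holds; this can only lower $Q(\hat f)$. Then $|\hat f^\circ-B|\le b$, and Jensen's inequality gives

$$Q(\hat f)=p(\hat f)\ge e^{-B}(1+\varepsilon^2\chi),\qquad\chi:=\sum_j\omega_j\,b^{-1}\int\psi_j\,(e^{B-\hat f^\circ}-1). \tag{3.21}$$

The coefficient of $\omega_j$ depends only on the data and is at most $1/m$ in absolute value.

Changing one sign $\omega_j$ changes the law of $Y$ by at most $u\eta^2/m$ in squared Hellinger distance. So it changes the law of the sample by at most $(k\eta^2/m)^{1/2}\le c_1/4$ in total variation. For uniformly distributed $\omega$, it follows that $E\chi\ge-c_1/4$. As $\chi\le1$, we get $P\{\chi\ge-c_1/2\}\ge c_1/8$, and the same holds for at least one fixed $\omega$. On this event (3.20) and (3.21) give $R(\hat f)\ge c_1\varepsilon^2/2$.

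For finite $T$, use the same argument with $m=1$ and $\theta_s(t)=-b1_{\{t\ne s\}}$. Take a nonzero $\psi$ of mean zero with $|\psi|\le1/2$, and $b=\eta=c_1\varepsilon/4$. Then $k\eta^2=c_1^2/16$ and $\eta b\le u^\rho$, and (3.20) and (3.21) hold with $\eta b$ in place of $\varepsilon^2$. □

PROOF OF COROLLARY 2.4. Take $f\in\mathcal C_n$ with $Q(f)\le1/n$, and put $y:=f/\gamma$. We have $K^{-1}e^{-\min y}\le p(f)\le Ke^{-\min y}$. Since $Q(f)\ge n^{-\lambda_0}$, it follows that $\min y=O(\log n)$. Define

$$\tilde f(t):=\gamma(t)\min_{s}\{y(s)+|t-s|^\alpha\log n\},\qquad\tilde W(s):=\max_tW(t)\,n^{-|t-s|^\alpha}.$$

Then $\tilde f\le f$ and $\|\tilde f\|=O(\log n)$, so $\tilde f\in\mathcal D$ if $\lambda$ is large. Interchanging the maxima gives $W_{\tilde f}=\tilde W_f$. Hence

$$0\le p(\tilde f)/p(f)-1\le K\,E\|\tilde W-W\|_\infty.$$

The right-hand side tends to zero by dominated convergence. So $\mathcal D$ is admissible for large $n$, and Theorem 2.1 gives (i).

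In case (ii), $\tilde W=W$ whenever $L\le\log n$, so the right-hand side is at most $K^2/n$. Since $\kappa<\min(1,\rho)$, Theorem 2.2 gives (2.6). The laws in the proof of Theorem 2.3 have $e^{-1}\le W\le1$ and $L\le bN^\alpha=O(1)$. They satisfy the hypotheses of (ii) for large $K$, with $\lambda_0=3$, which proves optimality. □

PROOF OF PROPOSITION 2.5. For (i) and (ii) let $Y$ be constant in $t$, with $\gamma\equiv1$.

For (i), put $n_j:=2^{2^j}$ for $j\ge2$, and let $P\{Y>x\}=e^{-x+M(x)}$ for $x\ge0$. The function $M$ starts at zero, rises linearly by $\omega_j\in\{0,1\}$ on $[\frac32\log n_j,2\log n_j]$, and is constant elsewhere. Its slope tends to zero, so (A1) holds for every sequence $\omega$.

With probability tending to one, a sample of size $n_j$ stays below $\frac32\log n_j$, where its law does not depend on $\omega_j$. Yet $\omega_j$ changes $Q(2\log n_j)$ by the factor $e$. If the $\omega_j$ are independent fair bits, any estimator is therefore wrong by a factor of at least $\sqrt e$ with probability at least $1/2-o(1)$. By dominated convergence, it is inconsistent for some fixed $\omega$.

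For (ii) we use a two-point argument, as in Hall and Welsh (1984). Let $\eta:=n^{-\rho/(1+2\rho)}$ and $e^{-x_0}:=\eta^{1/\rho}$. Compare the tails

$$e^{-x}\qquad\text{and}\qquad e^{-x}\bigl[1+\eta\{(x-x_0)_+\wedge1\}\bigr].$$

Both satisfy (A2). Their squared Hellinger distance is $O(\eta^2e^{-x_0})=O(1/n)$, so the total variation distance between the sample laws stays away from one. Their ratio at $2\log n$ is $1+\eta$.

For (iii), define $u$ and $k$ with $\kappa_0$ in place of $\kappa$, and put $\varepsilon_0:=n^{-\kappa_0}=u^\rho$. For $\varepsilon_0\le x\le1$ we then have $x^{-\beta}\le k$ and $x^{1-\beta/2}k^{-1/2}\le\varepsilon_0$. Run the chaining of Lemma 3.4 from scale $1$ to scale $\varepsilon_0$. Together with the argument for the first part of Lemma 3.3, it gives $|\mu_na_{f,g}-q(f)/u|\lesssim\varepsilon_0$ for all moderate $f$ and all $g\in\Gamma$.

Choose $g\in\Gamma$ to minimize, within $\varepsilon_0$, the supremum of $|\mu_nr_{f,g}|$ over $f\in\mathcal B$ with $\mu_na_{f,g}\le2$. At $\gamma$ this supremum is $\lesssim\varepsilon_0$. Given a barrier $f$ as in (iii), define $J$ as for $\hat f^{(2)}$ with $\mathcal D=\{f\}$. Sliding to the level $q=u$, as in the proof of Theorem 2.2, gives $|\Delta(f+jg)+1|\lesssim\varepsilon_0$ for $|j|\le J+2$.

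By (3.4), $q(f)=(1-e^{-1})p(f)$ up to a relative error $\lesssim\varepsilon_0$. To the same accuracy, $q(f)=e^{-J}q(f-Jg)$, and $q(f-Jg)$ is of order $u$. Hence

$$\hat Q(f):=\frac{u\,e^{-J}}{1-e^{-1}}\,\mu_na_{f-Jg,g}$$

has the required accuracy. □
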